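# How Often Are Expected Tight Bounds True?

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected tight bounds (ETB) estimate the range of a ReLU network over an input box by replacing each ReLU with a 0/1 mask. Their justification compares two expectations over random weights, and so does not say whether the interval computed for a network contains the range of that same network. We determine how often it does. For one Affine-ReLU-Affine block with an arbitrary first layer and independent symmetric output weights, each endpoint is valid with probability at least $1/2$, and this is optimal. For wide bias-free Gaussian networks, we compute the limiting containment probability at every depth $D$. It has a sharp threshold at the radius $\epsilon_c=\pi\|x\|_2/(nD)$, where $x\in\mathbb R^n$ is the center of the box. Below the threshold, ETB is too wide by the factor $1/(1-\epsilon/\epsilon_c)$, yet misses part of the range more than 8% of the time. Above it, ETB is exponentially too wide, while its failure probability decays only like $1/(D\log^2D)$.

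## 1 Introduction

Certifying a network requires bounding its output over a box of inputs. Interval bound propagation (IBP) does this cheaply and soundly, but its intervals are very wide (Mirman et al., 2018; Gowal et al., 2018). Alsubaihi et al. (2019) traded soundness for tightness. Their method, ETB, deletes the neurons that it estimates to be always inactive and treats the others as linear. For one block with Gaussian weights and large input dimension, they argued under an additional assumption that the *expected* ETB endpoints enclose the *expected* true endpoints. For deeper networks they gave experiments. A user, however, holds one network and one interval. We ask for the probability that this interval is correct.

To our knowledge this probability has not been studied. The one-block comparison of expectations also follows from the contraction principle (Ledoux & Talagrand, 1991), but that principle gives no probability for the bound to hold. Mao et al. (2024) study ratios of expected radii for IBP, where soundness is automatic. Probabilistic certifiers apply sound relaxations to random inputs (Weng et al., 2019) or random weights (Wicker et al., 2020). De Palma et al. (2021) bound the distance to the decision boundary of infinitely wide networks. Our analysis of depth borrows two ideas: covariance recursions for wide networks (Poole et al., 2016), and the near-linearity of random networks around an input (Bartlett et al., 2021; Montanari & Wu, 2022). We prove the versions that we need.

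We first show that, for one block, an error in the ETB maximum over the whole box is no more likely than an error of the same size at the worst single fixed input. This strengthens the contraction principle for ReLU to a comparison on the same sample, which is false for general contractions. We then show that composing blocks can destroy this guarantee entirely, even when the expectations are correctly ordered. Finally, for Gaussian networks, we find the joint limit law of the true and ETB intervals and the threshold described above.

## 2 Methodology

### 2.1 Expected Tight Bounds (ETB)

Write $u^+=\max(u,0)$ and $u^-=\max(-u,0)$, elementwise. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. A network with $D$ hidden layers of widths $k_1,\dots,k_D$ and scalar output $g=z_{D+1}$ is given by
$$z_1(t)=A_1t+b_1,\qquad z_{l+1}(t)=A_{l+1}z_l(t)^++b_{l+1}.$$
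Its range on the box $B=x+[-\epsilon,\epsilon]^n$ is $[L_g,U_g]$.

Applying the ETB rule recursively gives affine maps $\tilde z_1=z_1$ and
$$\tilde z_{l+1}(t)=A_{l+1}M_l\tilde z_l(t)+b_{l+1},\qquad M_l=\operatorname{diag}\big(\mathbb 1\{\max_{B}\tilde z_{l,i}\ge0\}\big).$$
Let $G_l$ be the Jacobian of $\tilde z_l$ and put $\tilde g=\tilde z_{D+1}$. The ETB interval is the range of $\tilde g$:
$$L_{\rm ETB},\,U_{\rm ETB}=\tilde g(x)\mp\epsilon\|G_{D+1}\|_1 .$$
The lengths of the two intervals are $W_g$ and $W_{\rm ETB}$.

### 2.2 ETB as a Median Bound

**Theorem 1.** *(One Block)* Let $D=1$. Fix any $A_1,b_1,b_2,x,\epsilon$, and let $A_2=a^\top$ have independent entries. For every $\lambda\in\mathbb R$,
$$\mathbb P(U_g-U_{\rm ETB}>\lambda)\le\sup_{t\in B}\mathbb P\big(g(t)-\tilde g(t)>\lambda\big).\tag{1}$$
If the entries of $a$ are also symmetric, then
$$\mathbb P(U_g-U_{\rm ETB}>\lambda)\le\mathbb P(U_{\rm ETB}-U_g>\lambda).\tag{2}$$
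In that case $\mathbb P(U_g\le U_{\rm ETB})\ge\frac12$ and $\mathbb P(L_{\rm ETB}\le L_g)\ge\frac12$.

In (1), the supremum is outside the probability and there is no factor depending on the dimension. Integrating (2) recovers the comparison of expectations whenever they exist.

The theorem also calibrates ETB. Let $a\sim\mathcal N(0,\sigma^2I)$ and $\rho=\max_B\|M_1z_1(t)^-\|_2$. Since $g-\tilde g=a^\top M_1z_1^-$, inequality (1) gives
$$\mathbb P\big(U_g>U_{\rm ETB}+\sigma\rho\,\Phi^{-1}(1-\delta)\big)\le\delta,\qquad 0<\delta\le\tfrac12.\tag{3}$$
One may replace $\rho$ by the computable bound $\|M_1z_1(x)^-\|_2+\epsilon\sqrt n\|M_1A_1\|_{\rm op}$. Appendix A shows that (3) is sharp for every $\delta$.

No such guarantee holds for arbitrary compositions of blocks.

**Proposition 1.** There are networks made of parallel chains of $D$ Affine-ReLU-Affine blocks, with independent uniform $\pm1$ weights in every block, such that $\mathbb E U_g\le(3/4)^D\,\mathbb EU_{\rm ETB}$, and yet
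$$\mathbb P\big(L_g<L_{\rm ETB}=U_{\rm ETB}<U_g\big)\to1\qquad(D\to\infty).$$

### 2.3 ETB on Deep Gaussian Networks

**Assumption 1.** The biases vanish, and the weights are independent centered Gaussians with one positive variance per layer. The depth $D$ is fixed, $n,k_1,\dots,k_D\to\infty$ at arbitrary relative rates, and
$$\sqrt{2/\pi}\;\epsilon n/\|x\|_2\to\tau\in(0,\infty).$$

Rescaling a layer, or the pair $(x,\epsilon)$, multiplies all four endpoints by one constant. We therefore take $\|x\|_2=1$, variance $1$ in $A_1$, and variance $2/k_l$ in $A_{l+1}$.

Define numbers $r_l$ and centered Gaussian pairs $(C_l,Z_l)$ as follows. Start with $r_1=\tau$ and $C_1=Z_1\sim\mathcal N(0,1)$. With $V_l=(C_l\mathbb 1\{C_l\ge-r_l\},\,Z_l^+)^\top$, set
$$r_{l+1}=r_l\sqrt{2\,\mathbb P(C_l\ge-r_l)},\qquad \operatorname{Cov}(C_{l+1},Z_{l+1})=2\,\mathbb E\,V_lV_l^\top,\tag{4}$$
where $\operatorname{Cov}$ denotes the covariance matrix. Finally, put
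$$d_l^2=\mathbb E(C_l-Z_l)^2,\qquad R=\frac{r_{D+1}}{\tau},\qquad \Lambda=\frac{r_{D+1}-\tau}{d_{D+1}},\qquad p=2\Phi(\Lambda)-1.$$

**Theorem 2.** *(Probability of Being a Superset)* Under Assumption 1,
$$(L_g,U_g,L_{\rm ETB},U_{\rm ETB})\to^d(Z_{D+1}-\tau,\;Z_{D+1}+\tau,\;C_{D+1}-r_{D+1},\;C_{D+1}+r_{D+1}).$$
Consequently $W_{\rm ETB}/W_g\to R$ in probability, each endpoint is valid with limiting probability $\Phi(\Lambda)>\frac12$, and
$$\mathbb P\big([L_g,U_g]\subseteq[L_{\rm ETB},U_{\rm ETB}]\big)\to p.$$

So ETB widens the true interval by a deterministic factor and displaces it by a Gaussian error. Expectations detect the widening and average out the displacement. For one block,
$$R=\sqrt{2\Phi(\tau)},\qquad \Lambda=\frac{\tau\big(\sqrt{2\Phi(\tau)}-1\big)}{\sqrt{2\Phi(\tau)-1-2\tau\varphi(\tau)}}.\tag{5}$$
As $\tau\to0$ we have $\Lambda=O(\sqrt\tau)$. The constant $1/2$ in Theorem 1 is therefore optimal even for i.i.d. Gaussian weights, and no positive constant holds for both endpoints together.

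We now let the depth grow in these limiting formulas. The relevant parameter is $\tau D/\sqrt{2\pi}$, which is the limit of $\epsilon/\epsilon_c$ for
$$\epsilon_c=\frac{\pi\|x\|_2}{nD}.$$

**Theorem 3.** *(Sharp Threshold)* Let $D\to\infty$, with $\tau=\tau(D)$ bounded and $\tau D/\sqrt{2\pi}\to s$.

(a) If $0<s<1$, then
$$R\to\frac1{1-s},\qquad p\to2\Phi\left(\sqrt{\frac{\kappa(s)\,s}{2-s}}\right)-1<0.92,$$
where $\kappa(s)\in[3,3.05]$ is determined by equation (10).

(b) If $1<s\le\infty$, then, with $\theta=1-1/s$,
$$R=2^{\theta D/2+o(D)},\qquad 1-p\sim\frac1{\theta D\log^2D}.$$

The threshold comes from a feedback loop. Keeping a neuron whose sign is uncertain widens the intervals of the next layer, which makes more signs uncertain. The ratio $u$ of radius to standard deviation evolves roughly as $u\mapsto u+u^2/\sqrt{2\pi}$, and reaches order one after about $\sqrt{2\pi}/\tau$ layers.

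## 3 Numerical Illustration

The table evaluates (5) at $\epsilon=0.1$ and $\|x\|_2=\sqrt n$, the scale of the synthetic experiments of Alsubaihi et al. These are values of the limiting formula, not simulations.

| $n$ | $\tau$ | width ratio $R$ | containment probability $p$ |
|---|---|---|---|
| 100 | 0.80 | 1.26 | 0.46 |
| 1000 | 2.52 | 1.41 | 0.72 |
| 3072 | 4.42 | 1.41 | 0.93 |

Those authors report the average *fraction* of the true interval that ETB covers. That statistic can be high when containment is rare. For one block with $\tau\to0$ we have $d_2/\tau\to0$, so the covered fraction tends to one while $p\to0$.

At large depth, an interval twice too wide ($s=0.5$) contains the range with probability between $0.68$ and $0.69$. For one ten times too wide ($s=0.9$), the probability is between $0.88$ and $0.89$.

## References

- S. Alsubaihi, A. Bibi, M. Alfadly, A. Hamdi, B. Ghanem. Expected tight bounds for robust training. arXiv:1905.12418, 2019.
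- P. Bartlett, S. Bubeck, Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. arXiv:2106.12611, 2021.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- G. De Palma, B. Kiani, S. Lloyd. Adversarial robustness guarantees for random deep neural networks. ICML, 2021.
- S. Gowal et al. On the effectiveness of interval bound propagation for training verifiably robust models. arXiv:1810.12715, 2018.
- T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 1960.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- Y. Mao, M. N. Müller, M. Fischer, M. Vechev. Understanding certified training with interval bound propagation. ICLR, 2024.
- M. Mirman, T. Gehr, M. Vechev. Differentiable abstract interpretation for provably robust neural networks. ICML, 2018.
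- A. Montanari, Y. Wu. Adversarial examples in random neural networks with general activations. arXiv:2203.17209, 2022.
- B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. NeurIPS, 2016.
- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- T.-W. Weng et al. PROVEN: Certifying robustness of neural networks with a probabilistic approach. arXiv:1812.08329; ICML, 2019.
- M. Wicker, L. Laurenti, A. Patane, M. Kwiatkowska. Probabilistic safety for Bayesian neural networks. arXiv:2004.10281, 2020.

## A Comments on the Assumptions

### A.1 Failure Example for General Contractions

Let $a$ be uniform on $\{\pm1\}^3$, and take
$$T=\{(-1,2,1),(-1,2,-1),(1,-2,0)\},\qquad \psi(t)=(|t_1|,-t_2,t_3).$$
Each coordinate map is a contraction fixing zero. For $(a_1,a_2)=(+,+),(-,+),(+,-),(-,-)$, the values of $\max_Ta^\top t$ are $2,4,3,1$. Those of $\max_Ta^\top\psi(t)$ are $3,1,4,2$. The contracted maximum is larger with probability $3/4$, so Theorem 1 needs more than the Lipschitz property of ReLU.

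### A.2 Sharpness of the Calibration

Take $B=[-1,1]$ and $z_1(t)=\big(K(t+1),\ \frac\rho2(t-1),\ -\frac\rho2(t+1)\big)$. Then $M_1=I$ and $\max_B\|z_1^-\|_2=\rho$. Almost surely, for all large $K$, both $g$ and $\tilde g$ are maximized at $t=\operatorname{sign}a_1$. There $U_g-U_{\rm ETB}$ equals $\rho a_3$ if $a_1>0$ and $\rho a_2$ otherwise. Its limit law is $\mathcal N(0,\sigma^2\rho^2)$, which attains (3).

### A.3 Scope

Theorem 3 takes the depth limit after the limit of Assumption 1, and does not treat $s=1$. We make no claim about trained networks. In Proposition 1, merging consecutive affine maps produces matrices with dependent entries. If all entries of all the $A_l$ are independent and symmetric, we do not know whether each endpoint is valid with a universal positive probability at every finite width and depth.

## B Proofs

We use the following standard facts. Here $\xi$ is a standard Gaussian vector, $w(T)=\mathbb E\sup_{v\in T}\langle\xi,v\rangle$, $\operatorname{rad}T=\sup_T\|v\|$, and $C_0$ is an absolute constant. Unmarked norms are Euclidean. See Harris (1960) for (F1), Boucheron et al. (2013) for (F1) and (F2), and Vershynin (2018, Chapters 7 and 8) for the rest.

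- **(F1) Harris.** Under a product measure on $\mathbb R^k$, an increasing event $E$ and a decreasing event $F$ satisfy $\mathbb P(E\cap F)\le\mathbb P(E)\mathbb P(F)$.
- **(F2) Concentration.** If $f$ is 1-Lipschitz, then $\operatorname{Var}f(\xi)\le1$ and $\mathbb P(f(\xi)>\mathbb Ef(\xi)+u)\le e^{-u^2/2}$ for $u\ge0$.
- **(F3) Sudakov–Fernique.** If centered Gaussian processes on a finite set satisfy $\mathbb E(X_v-X_{v'})^2\le\mathbb E(Y_v-Y_{v'})^2$ for all $v,v'$, then $\mathbb E\max X\le\mathbb E\max Y$.
- **(F4) Sudakov.** A $\delta$-separated set $\mathcal S\subseteq T$ satisfies $\delta\sqrt{\log|\mathcal S|}\le C_0w(T)$.
- **(F5) Chevet.** A standard Gaussian matrix $\Xi$ with $k$ rows satisfies $\mathbb E\sup_T\|\Xi v\|\le C_0(w(T)+\sqrt k\operatorname{rad}T)$.

### Proof of Theorem 1 (One Block)

A deleted neuron is negative on all of $B$. Hence $z_1^+=M_1z_1^+$ and $g-\tilde g=a^\top M_1z_1^-$ on $B$.

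First replace $B$ by points $t_1,\dots,t_m\in B$, keeping the mask $M_1$. Put
$$Y_m=\max_jg(t_j)-\max_j\tilde g(t_j),\qquad X_j=a^\top M_1z_1(t_j)^-,\qquad S_j=\{i:z_{1,i}(t_j)<0\}.$$
Let $F_j$ be the event that $j$ is the smallest index maximizing $g(t_j)$. These events partition the sample space, and $Y_m\le X_j$ on $F_j$.

Lowering $a_i$ for some $i\in S_j$ leaves $g(t_j)$ unchanged. It cannot raise $g$ at any other point, because activations are nonnegative. So $F_j$ is decreasing in the coordinates $S_j$. On the other hand, $X_j$ depends only on these coordinates and is increasing in them. Conditioning on the other coordinates and applying (F1) gives
$$\mathbb P(F_j\cap\{X_j>\lambda\})\le\mathbb P(F_j)\,\mathbb P(X_j>\lambda).$$
Summing over $j$,
$$\mathbb P(Y_m>\lambda)\le\sum_j\mathbb P(F_j)\,\mathbb P(X_j>\lambda).\tag{6}$$
The same argument works with $\ge\lambda$ in place of $>\lambda$ on both sides.

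If the $a_i$ are symmetric, then $\mathbb P(X_j>\lambda)+\mathbb P(X_j\ge-\lambda)=1$. Adding the two versions of (6) yields $\mathbb P(Y_m>\lambda)+\mathbb P(Y_m\ge-\lambda)\le1$. Equivalently, $\mathbb P(Y_m>\lambda)\le\mathbb P(-Y_m>\lambda)$.

Now let $(t_j)$ be dense in $B$, so that $Y_m\to Y:=U_g-U_{\rm ETB}$ pointwise. Fatou's lemma and (6) give (1). In the symmetric case, for every $\lambda'>\lambda$,
$$\mathbb P(Y>\lambda')\le\liminf_m\mathbb P(Y_m>\lambda')\le\limsup_m\mathbb P(-Y_m>\lambda')\le\mathbb P(-Y>\lambda).$$
Letting $\lambda'\downarrow\lambda$ gives (2). At $\lambda=0$ the two events in (2) are disjoint, so $\mathbb P(Y>0)\le\frac12$. Apply the result to $-g$ for the lower endpoint. ∎

### Proof of Proposition 1

Use the scalar block $y\mapsto a_1(w_1y)^++a_2(w_2y)^+$ with four independent signs. Let $g_1,\dots,g_N$ be independent compositions of $D$ independent blocks, where $N=\lceil(9/5)^D\rceil$. Put $g(t)=\sum_jg_j(t_j)$ on $B=[-1,1]^N$.

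All masks are the identity, because every $\tilde z_l$ vanishes at $0\in B$. ETB thus replaces a block by multiplication by $a_1w_1+a_2w_2$. This factor has mean absolute value $1$ and is nonzero with probability $\frac12$. Hence $\mathbb EU_{\rm ETB}=N$, while $\mathbb P(\tilde g\not\equiv0)\le N2^{-D}\to0$.

On an input $y\ne0$, the true block outputs $|y|(\eta_1a_1+\eta_2a_2)$, where the $\eta_i=\mathbb 1\{w_iy>0\}$ are independent fair bits. The last factor is symmetric, has mean absolute value $\frac34$, and is nonzero with probability $\frac58$. By positive homogeneity, $U_g\le\sum_j(g_j(1)^++g_j(-1)^+)$, so $\mathbb EU_g\le N(3/4)^D$.

Each $g_j(1)$ takes either sign with probability $\frac12(5/8)^D$, and $N(5/8)^D\to\infty$. With probability tending to one, both signs occur among the $g_j(1)$. Evaluating $g$ at the corresponding coordinate vectors gives $L_g<0<U_g$. ∎

### Proof of Theorem 2 (Probability of Being a Superset)

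Put $q_l=\mathbb EC_l^2$. By symmetry, (4) gives
$$\mathbb EZ_l^2=1,\qquad q_{l+1}=q_l+\mathbb E[C_l^2;|C_l|\le r_l]\ge1.\tag{7}$$

We prove two lemmas by induction over layers. In each step we condition on the earlier layers and treat the quantities they determine as deterministic convergent sequences. This is legitimate because convergence in probability gives almost sure convergence along a further subsequence of any subsequence.

**Lemma 1.** Under Assumption 1, $(\tilde g(x),g(x))\to^d(C_{D+1},Z_{D+1})$, and $\epsilon\|G_{D+1}\|_1\to r_{D+1}$ in probability.

*Proof.* Given $A_1,\dots,A_{l-1}$, the triples
$$(c_i,\zeta_i,\gamma_i)=\big(\tilde z_{l,i}(x),\ z_{l,i}(x),\ G_l(i,:)^\top\big)$$
are i.i.d. centered Gaussian vectors. Let $K_l$ and $\Sigma_l$ be the conditional covariance matrices of $(c,\zeta)$ and of $\gamma$. With $v_l=r_l^2/\tau^2$, we claim that in probability
$$\text{(i) }K_l\to\operatorname{Cov}(C_l,Z_l),\qquad\text{(ii) }\frac1n\sum_j|\Sigma_{l,jj}-v_l|\to0,\qquad\text{(iii) }\frac{\|\Sigma_l\|_F}n\to0.$$
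These hold for $l=1$, where $\Sigma_1=I$. Assume them for $l$, and write $\Sigma=\Sigma_l$.

By (ii), $\epsilon\,\mathbb E\|\gamma\|_1=\epsilon\sqrt{2/\pi}\sum_j\Sigma_{jj}^{1/2}\to r_l$. By (F2) and (iii), $\operatorname{Var}(\epsilon\|\gamma\|_1)\le\epsilon^2n\|\Sigma\|_{\rm op}\to0$. Thus $\epsilon\|\gamma\|_1\to r_l$ in probability. At $l=D+1$, this and (i) prove the lemma.

For $l\le D$, write $k=k_l$. The mask $m=\mathbb 1\{c+\epsilon\|\gamma\|_1\ge0\}$ and the indicator $\bar m=\mathbb 1\{c\ge-r_l\}$ satisfy $\mathbb P(m\ne\bar m)\to0$. Moreover,
$$K_{l+1}=\frac2k\sum_i\binom{m_ic_i}{\zeta_i^+}\binom{m_ic_i}{\zeta_i^+}^{\!\top},\qquad\Sigma_{l+1}=\frac2k\sum_im_i\gamma_i\gamma_i^\top.$$
The fourth moments of $c$ and $\zeta$ are bounded. So the mean of $K_{l+1}$ tends to the matrix in (4), and its entries have variance $O(1/k)$. This proves (i).

For (ii), Cauchy–Schwarz gives
$$\mathbb E\big|\Sigma_{l+1,jj}-2\mathbb E[\bar m\gamma_j^2]\big|\le2\sqrt3\,\big(k^{-1/2}+\mathbb P(m\ne\bar m)^{1/2}\big)\Sigma_{jj}.$$
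Write $\gamma=\beta\hat c+\gamma'$, where $\hat c$ is $c$ scaled to unit variance and $\gamma'$ is independent of $c$. Then
$$\big|\mathbb E[\bar m\gamma_j^2]-\Sigma_{jj}\mathbb E\bar m\big|=\beta_j^2\,\big|\mathbb E[\bar m(\hat c^2-1)]\big|\le\beta_j^2.$$
Since $\beta\beta^\top\preceq\Sigma$, we have $\|\beta\|^2\le\|\Sigma\|_{\rm op}=o(n)$. Averaging over $j$ and using $2v_l\mathbb E\bar m\to v_{l+1}$ proves (ii).

Finally, $0\preceq\Sigma_{l+1}\preceq\frac2k\sum_i\gamma_i\gamma_i^\top$. Therefore
$$\mathbb E\|\Sigma_{l+1}\|_F^2\le4\big[(1+1/k)\|\Sigma\|_F^2+(\operatorname{tr}\Sigma)^2/k\big]=o(n^2),$$
which proves (iii). ∎

**Lemma 2.** Under Assumption 1, both $U_g-g(x)$ and $g(x)-L_g$ tend to $\tau$ in probability.

*Proof.* Put $f_0(t)=t$ and $f_l(t)=\sqrt{2/k_l}\,z_l(t)^+$. Then $z_{l+1}$ is a standard Gaussian matrix applied to $f_l$. Let $u_l=f_l(x)$ and $T_l=f_l(B)-u_l$, a compact set containing $0$. We claim that in probability
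$$\|u_l\|\to1,\qquad\operatorname{rad}T_l\to0,\qquad w(T_l)\to\tau.$$
For $l=0$ this holds because $\operatorname{rad}T_0=\epsilon\sqrt n$ and $w(T_0)=\epsilon n\sqrt{2/\pi}$. For $l=D$ it implies the lemma: by (F2), each of $\max_{T_D}\langle\pm\xi,v\rangle$ has conditional mean $w(T_D)$ and variance at most $(\operatorname{rad}T_D)^2$.

Suppose that $u,T$ satisfy the claim. Let $\Xi$ be the next Gaussian matrix, with $k$ rows, and put $y=\Xi u$. The next pair is
$$u'=\sqrt{2/k}\,y^+,\qquad T'=\big\{\sqrt{2/k}\,\big((y+\Xi v)^+-y^+\big):v\in T\big\}.$$
The law of large numbers gives $\|u'\|\to1$. By (F5), $\max_T\|\Xi v\|=o_{\mathbb P}(\sqrt k)$, so $\operatorname{rad}T'\to0$. Let $a\sim\mathcal N(0,I_k)$ be independent of $\Xi$. By (F2), it remains to show that $\max_{v'\in T'}\langle a,v'\rangle\to\tau$ in probability. Decompose
$$(y+\Xi v)^+-y^+=\Pi\,\Xi v+e(v),\qquad\Pi=\operatorname{diag}(\mathbb 1\{y_i>0\}).$$

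*The linear part.* Let $P$ be the projection onto $u^\perp$. Since $\Xi P$ is independent of $(a,y)$,
$$\sqrt{2/k}\;\Xi^\top\Pi a\overset d=\sqrt{2/k}\left(\frac{\langle a,y^+\rangle}{\|u\|^2}u+\|\Pi a\|P\xi\right)=\alpha\xi+\mu u,$$
where $\xi$ is independent of $(a,y)$, $\alpha\to1$ in probability, and $\mu=O_{\mathbb P}(1)$. As $\operatorname{rad}T\to0$, (F2) yields $\max_T\sqrt{2/k}\,\langle a,\Pi\Xi v\rangle\to\tau$.

*The remainder.* We must show that $\max_T|\langle a,e(v)\rangle|=o_{\mathbb P}(\sqrt k)$. The coordinate $e_i(v)$ is a 1-Lipschitz function of $(\Xi v)_i$, and vanishes when $|(\Xi v)_i|\le|y_i|$. For every $\beta>0$, therefore,
$$|\operatorname{supp}e(v)|\le\#\{i:|y_i|\le\beta\}+\|\Xi v\|^2/\beta^2.$$
Hence there are integers $1\le m=o(k)$ such that, with probability tending to one, $|\operatorname{supp}e(v)|\le m/2$ for all $v\in T$.

Let $\|b\|_{(m)}$ be the Euclidean norm of the $m$ entries of $b$ that are largest in absolute value. On the preceding event, for all $v,v'\in T$,
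$$\|e(v)-e(v')\|\le\|\Xi(v-v')\|_{(m)},\qquad|\langle a,e(v)-e(v')\rangle|\le\|a\|_{(m)}\|\Xi(v-v')\|.\tag{8}$$
The function $\|\cdot\|_{(m)}$ is 1-Lipschitz, and
$$\mathbb E\|a\|_{(m)}^2\le\mathbb E\Big(m\sum_ia_i^4\Big)^{1/2}\le\sqrt{3mk}=o(k).$$

Fix $\eta>0$, and let $\mathcal S\ni0$ be a maximal $(\eta\sqrt k)^{-1}$-separated subset of $T$. By (F4), $\log|\mathcal S|\le C\eta^2k$. Here and below, $C$ and $C'$ depend only on $\tau$. By (F2) and a union bound over pairs, with probability tending to one,
$$\|\Xi(v-v')\|_{(m)}\le C'\eta\sqrt k\,\|v-v'\|\qquad\text{for all }v,v'\in\mathcal S.$$
Condition on a matrix $\Xi$ in both events. The first inequality in (8), together with (F3) and $e(0)=0$, gives
$$\mathbb E_a\max_{\mathcal S}|\langle a,e(v)\rangle|\le2C'\eta\sqrt k\,w(T).$$

Let $\bar v$ be a nearest point of $\mathcal S$ to $v$. The set $\{v-\bar v:v\in T\}\subseteq T-T$ has radius at most $(\eta\sqrt k)^{-1}$ and width at most $2w(T)$. By (F5), $\sup_T\|\Xi(v-\bar v)\|=O_{\mathbb P}(1)$. The second inequality in (8) then gives $\sup_T|\langle a,e(v)-e(\bar v)\rangle|=o_{\mathbb P}(\sqrt k)$. Since $\eta$ is arbitrary, Markov's inequality completes the proof. ∎

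The two lemmas and Slutsky's theorem give the joint limit in Theorem 2. We have $r_{D+1}>\tau$ and
$$d_{D+1}^2\ge2\,\mathbb E[C_D^2;-r_D\le C_D<0]>0.$$
Thus $C_{D+1}-Z_{D+1}$ is a nondegenerate Gaussian. In the limit, the upper endpoint is valid when $Z_{D+1}-C_{D+1}\le r_{D+1}-\tau$, and containment holds when $|Z_{D+1}-C_{D+1}|\le r_{D+1}-\tau$. The stated probabilities follow. ∎

### Proof of Theorem 3 (Sharp Threshold)

Put $\varphi_0=1/\sqrt{2\pi}$ and $\tau_l=r_l/\sqrt{q_l}$. From (4),
$$\frac{r_{l+1}^2}{r_l^2}=2\Phi(\tau_l),\qquad\frac{q_{l+1}}{q_l}=2\big(\Phi(\tau_l)-\tau_l\varphi(\tau_l)\big).$$
Both ratios lie in $[1,2]$. It follows that $\tau_{l+1}=\Psi(\tau_l)$, where
$$\Psi(u)=u\left(1-\frac{u\varphi(u)}{\Phi(u)}\right)^{-1/2}\in(u,\sqrt2\,u],\qquad\frac1{\Psi(u)}=\frac1u-\varphi_0+O(u)\quad(u\to0).$$

The symmetry $(C_l,Z_l)\overset d=(-C_l,-Z_l)$ gives
$$\mathbb E[C_lZ_l^+;C_l\ge-r_l]=\tfrac12\mathbb E[C_lZ_l]+\mathbb E[C_lZ_l^-;C_l>r_l].$$
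Expanding $d_{l+1}^2$ and using (7), we obtain the exact identity
$$d_{l+1}^2=d_l^2+\mathbb E[C_l^2;|C_l|\le r_l]-4\,\mathbb E[C_lZ_l^-;C_l>r_l].\tag{9}$$
Comparing (9) with (7) shows that $d_l^2\le q_l-1$.

**Part (a).** Let $K=2s/(\varphi_0(1-s))$. If $l\le D+1$ and $\tau_j\le K/D$ for all $j<l$, then
$$1/\tau_l=1/\tau-\varphi_0(l-1)+O(1)\ge2D/K-o(D).$$
For large $D$, induction shows that this holds for all $l\le D+1$. Uniformly in $l$ we therefore have
$$\tau_l\asymp1/D,\qquad q_l=\prod_{j<l}\big(1+O(\tau_j^3)\big)=1+O(D^{-2}),\qquad r_l\sim\tau_l.$$
In particular $R\sim\tau_{D+1}/\tau\to1/(1-s)$, and the numbers $y_l=d_l^2/r_l^2$ are bounded.

We expand the two expectations in (9), with all errors uniform in $l$. The first is $\varphi_0r_l^3(\frac23+o(1))$.

For the second, write $Z_l=\alpha C_l-\sigma N$, with $N$ standard normal and independent of $C_l$. Then
$$\alpha=\frac{q_l+1-d_l^2}{2q_l}=1+O(D^{-2}),\qquad\sigma^2=d_l^2-(1-\alpha)^2q_l=d_l^2+O(D^{-4}).$$
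Substituting $C_l=r_lu$ and using dominated convergence,
$$4\,\mathbb E[C_lZ_l^-;C_l>r_l]=4r_l^3\int_1^\infty u\,\mathbb E\Big(\frac\sigma{r_l}N-\alpha u\Big)^{+}\frac{\varphi(\tau_lu)}{\sqrt{q_l}}\,du=\varphi_0r_l^3\big(2I(y_l)+o(1)\big),$$
where
$$I(y)=2\int_1^\infty u\,\mathbb E(\sqrt yN-u)^+\,du.$$
Differentiating under the integral gives $I'(y)=\sqrt y\,\varphi(y^{-1/2})$, and $I(0)=0$. So $I$ is increasing and locally Lipschitz on $[0,\infty)$. Integrating, with $\nu=y^{-1/2}$,
$$I(y)=\tfrac23\big[1-\Phi(\nu)-(\nu^{-1}-\nu^{-3})\varphi(\nu)\big],\qquad I(1/3)=0.0049\ldots$$

Let $h_l=\log(r_{l+1}/r_l)=\varphi_0r_l(1+o(1))$. Equation (9) becomes
$$y_{l+1}-y_l=2h_l\big(\tfrac13-y_l-I(y_l)+o(1)\big),\qquad y_1=0.$$
This is an Euler scheme with vanishing steps and total time $\sum_{l\le D}h_l=\log R\to t_s:=-\log(1-s)$. By the discrete Gronwall inequality, $y_{D+1}\to y(t_s)$, where $y$ solves the following equation, which also defines $\kappa$:
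$$y'=2\big(\tfrac13-y-I(y)\big),\qquad y(0)=0,\qquad\kappa(s):=\frac{s(2-s)}{y(t_s)}.\tag{10}$$
The solution stays in $[0,\frac13]$, where $2(0.328-y)\le y'\le2(\frac13-y)$. Since $1-e^{-2t_s}=s(2-s)$, comparison gives
$$0.328\,s(2-s)\le y(t_s)\le\tfrac13s(2-s).$$
Thus $3\le\kappa(s)\le3.05$. Finally,
$$\Lambda=\frac{1-1/R}{\sqrt{y_{D+1}}}\to\sqrt{\frac{\kappa(s)\,s}{2-s}}<\sqrt{3.05},$$
and $2\Phi(\sqrt{3.05})-1<0.92$.

**Part (b).** For $A>0$, let $\ell(A)$ be the first $l$ with $\tau_l\ge A$, continuing the recursion past $D$ if necessary. For small fixed $\beta$, each step before $\ell(\beta)$ lowers $1/\tau_l$ by $\varphi_0+O(\beta)$. Hence
$$\ell(\beta)=\frac{1+O(\beta)}{\varphi_0\tau}+O(1/\beta).$$
For $A\ge\beta$, the function $\Psi(u)-u$ has a positive minimum on $[\beta,A]$, so $\ell(A)-\ell(\beta)$ is bounded in $D$. Letting $D\to\infty$ and then $\beta\to0$ shows that $\ell(A)/D\to1/s$ for every fixed $A>0$.

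The ratios $r_{l+1}^2/r_l^2$ and $q_{l+1}/q_l$ lie in $[1,2]$. Both tend to $1$ as $\tau_l\to0$ and to $2$ as $\tau_l\to\infty$. Using $\ell(A)/D\to1/s$ for small and for large $A$, we get
$$R^2=2^{\theta D+o(D)},\qquad q_{D+1}=2^{\theta D+o(D)}.$$
Since $\sqrt{q_l}-1\le d_l\le\sqrt{q_l}$, it follows that $\Lambda=\tau_{D+1}(1+O(e^{-cD}))$ for some $c>0$.

It remains to estimate $\tau_{D+1}$. Let $Q(u)=1/(u^3\varphi(u))$. As $u\to\infty$,
$$\Psi(u)-u\sim\tfrac12u^2\varphi(u)=o(1/u),\qquad Q'(u)\sim\frac1{u^2\varphi(u)}.$$
The mean value theorem gives $Q(\Psi(u))-Q(u)\to\frac12$. For fixed $A$, the value $Q(\tau_{\ell(A)})$ is bounded, because $A\le\tau_{\ell(A)}\le\max(\sqrt2A,\tau)$. Summing the increments from $\ell(A)$ to $D$, and then letting $A\to\infty$, yields $Q(\tau_{D+1})\sim\theta D/2$.

In particular $\tau_{D+1}^2\sim2\log D$. The Gaussian tail asymptotic now gives
$$1-p=2(1-\Phi(\Lambda))\sim\frac{2\varphi(\tau_{D+1})}{\tau_{D+1}}=\frac2{\tau_{D+1}^4\,Q(\tau_{D+1})}\sim\frac1{\theta D\log^2D}.\qquad∎$$
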